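# Exact Max-Min Allocation among Percentage and Numerically Vulnerable Systems, with Development Costs and Prior Investments, Is Equivalent to Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A limit is established on exact methods for Shere's allocation model with prices of admission and committed resources, when both percentage vulnerable (concave-convex) and numerically vulnerable (convex-convex) exponential systems are allowed. Every nonempty subset of a unit cube defined by finitely many weak inequalities between integer exponential polynomials is homeomorphic to the first player's set of optimal strategies in some instance with rational data. Consequently, deciding whether the optimal strategy is unique is Turing equivalent to the theory of the real exponential field. So is comparing the value with a threshold $\alpha+e^{-K}$, where $\alpha$ is rational and $K$ is a positive integer. With percentage vulnerable systems alone, both questions are decidable.

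**KEY WORDS:** max-min, resource allocation, prices of admission, committed resources, universality, decidability

## I. INTRODUCTION

A lower bound is derived for the exact solution of the max-min allocation problem of Shere [1]. Although the payoff is separable and each player has a single budget, the problem can express arbitrary bounded systems of exponential-polynomial inequalities.

The payoff to the $x$-player is

$$F(x,y)=\sum_{i=1}^n f_i(x_i,y_i).\tag{1.1}$$

Let $q_i,r_i\ge0$ be the two players' prices of admission to system $i$. Put $\bar x_i=x_i-q_i$ and $\bar y_i=\max(y_i-r_i,0)$. If $\bar x_i\le0$ then $f_i=0$. Otherwise $f_i$ has one of the forms

$$f_i=v_i\bar x_i\exp(-a_i\bar y_i),\tag{1.2}$$

$$f_i=v_i\bar x_i\exp(-a_i\bar y_i/\bar x_i),\tag{1.3}$$

with $v_i,a_i>0$. These are the percentage vulnerable and numerically vulnerable systems treated by Danskin [2], shifted by the prices. We call them *percentage* and *numerical* systems. The first is example (1.6) of [1]. The second is convex in each argument once the prices are paid.

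With budgets $R_x,R_y$ and committed resources $s_i,t_i\ge0$, the constraints are

$$\sum x_i=R_x,\qquad \sum y_i=R_y,\qquad x_i\ge s_i,\qquad y_i\ge t_i.\tag{1.4}$$

The $x$-player moves first. The security function and the value are

$$P(x)=\min_yF(x,y),\qquad V=\max_xP(x).\tag{1.5}$$

Both extrema are attained because $F$ is continuous. An *optimal strategy* is a maximizer $u$ of $P$. An *instance* always has rational data.

Danskin [2] treated the problem without prices or commitments, and Shere and Cohen [3] studied a mix of the two kinds of system with development costs. For concave-convex payoffs, Shere [1] proposed solving a finite list of games. He added that convex-convex systems can be accommodated because at most one of them should receive further investment, and he asked for a more direct method.

We show what any exact method for the mixed problem must be able to do. For integer polynomials $\Pi_j$, consider

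$$Z=\{\zeta\in[0,1]^d:\ \Pi_j(\zeta_1,\dots,\zeta_d,e^{\zeta_1},\dots,e^{\zeta_d})\ge0\ \text{ for each of finitely many } j\}.\tag{1.6}$$

Theorem 6 constructs, in polynomial time, an instance whose value reaches a stated threshold exactly when $Z$ is nonempty. In that case its optimal strategies form a copy of $Z$, and each of them gives further investment to at least $d$ convex-convex systems. Only the $y$-player pays prices, and only the $x$-player has commitments.

It follows that the exact questions in the abstract are equivalent to deciding the first-order theory $T_{\exp}$ of $(\mathbb R,+,\cdot,<,\exp)$. Tarski [4] asked whether this theory is decidable. Macintyre and Wilkie [5] proved that it is if Schanuel's conjecture holds, and that decidability is equivalent to a weak form of that conjecture. See [6] for a recent account of this open problem.

We have found no published lower bound for (1.1)–(1.5). The related bilevel knapsack problems are $\Sigma_2^p$-complete [7], but they can be solved by finite enumeration. The closest result of the present kind is that of Isac, Zohar, Barrett and Katz [8], who proved a neural network verification problem equivalent to Tarski's problem. Universality of solution sets in game theory goes back to Datta [9]. We borrow multiplication through logarithms from [8]. From Miltzow and Schmiermann [10] we borrow the use of very small ranges and of oppositely curved inequalities. In [8] and [10], linear constraints are part of the input. Here they must be produced, without any error, from one budget and the $y$-player's nonlinear replies.

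Section II gives the construction and its consequences. Section III shows that the reduction to a game in [1] fails already for two percentage systems, and identifies what remains true.

## II. MATHEMATICAL ANALYSIS

The argument has three parts. Lemma 1 puts (1.6) in a normal form. Lemmas 2 and 3 use the prices to confine the $y$-player to a prescribed list of replies. Lemmas 4 and 5 choose that list so as to enforce the normal form.

**Notation.** Let $N\ge d$ be the length of the description of $Z$, with coefficients in binary and each monomial written out as a product. For a large absolute integer constant $C_0$, put

$$\nu=C_0N,\qquad M=2^\nu,\qquad \epsilon=M^{-8}.$$

Choose a positive integer $K$ such that

$$\kappa=12Me^{-K}\in[1,4].$$

Constants implied by $O(\cdot)$ are absolute and do not depend on $C_0$, and $o(1)$ refers to $\nu\to\infty$. A linear form is *short* if it has at most six terms and rational coefficients of $O(\nu)$ bits.

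**Lemma 1.** *One can construct in polynomial time a system of $O(\nu^2)$ constraints in $O(\nu^2)$ real unknowns, each of one of the types*

$$\ell\le0,\quad \ell\text{ a short form in the unknowns and the constants }\epsilon,\ \epsilon\kappa,\tag{2.1}$$

$$\xi=\kappa(2^\theta-1),\quad \xi,\theta\text{ unknowns},\tag{2.2}$$

*with the following properties. Every coordinate of every solution is at most $M^{-7}$ in absolute value. Projection on the first $d$ coordinates maps the solution set one-to-one onto $\epsilon Z$.*

**Proof.** Measure the unknowns in units of $\epsilon$. We may then impose short linear relations with constants $1$ and $\kappa$, together with relations

$$X=\Theta(Y)\equiv\epsilon^{-1}\log_2(1+\epsilon Y/\kappa).$$

The equation $\Theta(X)+\Theta(Y)=\Theta(G)$ says that $G=X+Y+\epsilon XY/\kappa$. Hence the relations

$$\Theta(X)+\Theta(Y)=\Theta(G),\quad \Theta(U)+\Theta(1)=\Theta(G'),\quad G-X-Y=G'-U-1$$

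imply $XY=U$ and determine all their auxiliary unknowns. Conversely, if $XY=U$ and $|X|,|Y|,|U|\le\sqrt M$, the auxiliary unknowns exist and are at most $M$ in absolute value. Thus multiplication is available.

The relations $X=\Theta(Y)$ and $\kappa G=\kappa+\epsilon Y$ give $G=2^{\epsilon X}$. Squaring $8\nu$ times gives $2^X$. The relations $I\ge0$, $12MI^K=\kappa$ and $2^{-J}=I$ give $I=1/e$ and $J=\log_2e$, using $O(\nu)$ multiplications.

Impose $0\le\zeta_i\le1$ and form $e^{\zeta_i}=2^{J\zeta_i}$. Evaluate each $\Pi_j$ one operation at a time, and require the result to be nonnegative. All factors and products are at most $2^{O(N)}\le\sqrt M$ in absolute value, and every unknown is determined by $\zeta$. ∎

Until the end of Theorem 6 we take $q_i=t_i=0$ and $s_i>0$. Call $z_i=v_ix_i$ the *strength* of system $i$. For a percentage system put $b_i=1/a_i$. For a numerical system put $b_i=z_i/c_i$, where $c_i=a_iv_i$ is its *rate*. In both cases $f_i=z_i\exp(-\bar y_i/b_i)$. The *damage* done by a reply $y$ is $\sum z_i-F(x,y)$.

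**Lemma 2.** *Suppose that the $y$-player pays admission to a nonempty set $S$ and has $\rho$ left to spend on it. Put*

$$W=\sum_Sz_i,\quad B=\sum_Sb_i,\quad H=\sum_Sb_i\ln\frac{z_i}{b_i},\quad \mu=\exp\frac{H-\rho}{B}.$$

*If $\mu\le z_i/b_i$ for all $i\in S$, the greatest possible damage to $S$ is $W-\mu B$.*

**Proof.** By Jensen's inequality,

$$\sum_S b_i\exp\Big(\ln\frac{z_i}{b_i}-\frac{\bar y_i}{b_i}\Big)\ge B\exp\frac{H-\rho}{B}.$$

Equality holds at $\bar y_i=b_i\ln(z_i/(\mu b_i))$. These numbers are nonnegative and sum to $\rho$. ∎

For fixed $\rho$ we have $d(\mu B)=\mu[(1-\ln\mu)\,dB+dH]$. Therefore

$$\frac{\partial(W-\mu B)}{\partial z_i}=\begin{cases}1-(\mu/c_i)\,(1-\ln(\mu/c_i))&\text{for a numerical system},\\ 1-\mu b_i/z_i&\text{for a percentage system}.\end{cases}\tag{2.3}$$

The first expression is never negative.

**Notation.** A numerical system has *class* $j\in\{0,1,2,3\}$ if its rate is $2^j$. Strengths $X=(X_0,\dots,X_3)$ in the four classes contribute to $(W,B,H/\ln2)$ the vector

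$$\Lambda X=\Big(\sum X_j,\ \sum2^{-j}X_j,\ \sum j2^{-j}X_j\Big).$$

The map $\Lambda$ has rank three, and its kernel is spanned by

$$\gamma=(-1,5,-8,4).$$

For $\beta=(1,-4,4,0)$ and $\beta'=(-2,6,-4,0)$ we have

$$\Lambda\beta=(1,0,0),\qquad\Lambda\beta'=(0,0,1),\qquad\Lambda(3,2,4,8)=(17,6,6).$$

We also use a standard greedy sequence of Sidon type. Let $p_i$ be the least positive multiple of 8 such that

$$\sum_{j\le i}n_jp_j\ne0\quad\text{for all integers }n_j\text{ with }0<\sum|n_j|\le4000.\tag{2.4}$$

At most $(2i+1)^{4000}$ values are excluded at step $i$. Hence $p_i=i^{O(1)}$, and the sequence is computable in polynomial time.

A *working system* is either a numerical system of one of the four classes or a percentage system. Number them with the percentage systems first. Working system $i$ has *nominal strength* $m_i=M/8+p_i$ and *deviation* $\delta_i=z_i-m_i$. For a percentage system, fix a rational $b_i$ of $O(\nu)$ bits with

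$$|b_ie^{-K}-m_i|\le M^{-2}.\tag{2.5}$$

There will be $O(\nu^3)$ working systems, so $p_i=o(M)$ and these $b_i$ are $O(M^2)$.

A *test* $k$ consists of a set $T_k$ of at most four working systems, a level $h\in\{0,1,2\}$, and two numbers $\omega,\lambda\in\{0,\pm\epsilon\}$. Unless otherwise stated, $h=\omega=\lambda=0$. Put

$$B_*=6M^4,\qquad B_k=(1+\lambda)2^hB_*,\qquad \mu_k=2^{-h}\kappa/B_*.$$

Write $j(i)$ for the class of $i$. With sums over all members of $T_k$, its numerical members, or its percentage members as indicated, define

$$\Delta W=\sum\delta_i,\qquad \Delta B=\sum_{\rm num}2^{-j(i)}\delta_i,$$

$$\Delta H=\ln2\sum_{\rm num}j(i)2^{-j(i)}\delta_i+\sum_{\rm perc}b_i\ln\frac{m_i+\delta_i}{b_ie^{-K}}.$$

The *excess* of the test is

$$E_k(\delta)=\omega+\kappa+\Delta W-\mu_k(B_k+\Delta B)\exp\frac{\Delta H-\Delta B\ln\mu_k}{B_k+\Delta B}.\tag{2.6}$$

Its partial derivatives are given by (2.3), with $\mu$ equal to $\mu_k$ times the exponential in (2.6). If $\|\delta\|_\infty\le1$, then $\Delta B=O(1)$ and $\Delta H=O(M)$, so $\mu=O(M^{-4})$. Consequently

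$$\tfrac12<\partial E_k/\partial\delta_i<1\qquad(i\in T_k,\ \|\delta\|_\infty\le1).\tag{2.7}$$

**Lemma 3.** *Let $O(\nu^3)$ working systems and a nonempty list of $O(\nu^3)$ tests be given. Let $\Omega(\delta)=\sum\Omega_i\delta_i$ have rational coefficients with $|\Omega_i|\le\frac12$. One can construct in polynomial time an instance containing the working systems, a rational $\alpha_0$, and a class of feasible strategies, called lean, such that:*

*(a) every optimal strategy is lean;*

*(b) a lean strategy is determined by $\delta$ and has $\|\delta\|_\infty\le M^{-1/2}$, and every $\delta$ with $\|\delta\|_\infty\le1/M$ occurs;*

*(c) a working system is at its commitment exactly when $\delta_i=-1/M$;*

*(d) for lean strategies,*

$$P(x)=\alpha_0+\kappa+\Omega(\delta)-\max_kE_k(\delta).\tag{2.8}$$

**Proof.** *Additional systems.* Add one numerical system, the *reserve*, with $v=a=1$. Its nominal strength is $M/8$ plus the next unused term of the sequence (2.4). Give each test $k$ its own further term $p'_k$.

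For each test put $L=3\nu+h$, and add four numerical *ballast* systems of rates $2^{j-L}$, $j=0,\dots,3$. Their nominal strengths are

$$(m_{k0},\dots,m_{k3})=M(3,2,4,8)-m(T_k)\beta+p'_k\gamma,\tag{2.9}$$

where $m(\cdot)$ denotes total nominal strength. Let $S_k$ consist of $T_k$ and its ballast, so that $m(S_k)=17M$. All nominal strengths are multiples of 8 between $M/8$ and $9M$.

We claim that the $S_k$ are the only sets of nominal strength $17M$. Such a set $S$ has at most 136 members. Each nominal strength is an integer multiple of $M/8$ plus an integer combination of terms of the sequence, with coefficients of total absolute value at most 24. Since $136\cdot24<4000$ and the terms are $o(M)$, the combination occurring in $m(S)$ is zero. By (2.4), each of its coefficients is zero.

No nonempty proper subset of the entries of $\gamma$ sums to zero. The coefficient of $p'_k$ therefore shows that $S$ contains all or none of the ballast of test $k$. Let $\mathcal K$ be the set of tests whose ballast it contains. The entries of $\beta$ sum to 1, so the coefficient of $p_i$ is $1_S(i)-|\{k\in\mathcal K:i\in T_k\}|$. Hence $S$ is the disjoint union of the $S_k$ with $k\in\mathcal K$. This forces $|\mathcal K|=1$ and proves the claim.

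*The $x$-player's data.* For test $k$ put

$$B'=\sum_{\rm num}2^{-j(i)}m_i+\sum_{\rm perc}b_i,\qquad H'=\sum_{\rm num}j(i)2^{-j(i)}m_i.$$

Choose rational ballast strengths $z^0=(z^0_0,\dots,z^0_3)$ with

$$\Lambda z^0=\big(17M+\omega-m(T_k),\ \ 2^{-L}(B_k-B'),\ \ 2^{-L}(B_k-LB'-H')\big).\tag{2.10}$$

The right side differs from the image of (2.9) by $O(\nu/M)$. We may therefore take $z^0$ within $O(\nu/M)$ of (2.9).

Give each ballast system $v=\frac12$ and commit it at strength $z^0_j$. Give working system $i$ the coefficient $v_i=1/(1-\Omega_i)$ and commit it at strength $m_i-1/M$. The prescribed rates and $b_i$ now determine all $a_i$. If there are $n_0$ working systems, commit the reserve at $2n_0/M$ below its nominal strength.

Let $R_x$ be the cost of holding the ballast at its commitments and all other systems at nominal strength. The uncommitted resources are $O(n_0/M)$, so every feasible $x$ satisfies

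$$\sum_{\text{all systems}}|z_i-m_i|\le M^{-1/2}.\tag{2.11}$$

Call $x$ *lean* if all ballast is at its commitment. The reserve then deviates by $-\sum(1-\Omega_i)\delta_i$. This gives (b) and (c). It also shows that the total strength of a lean strategy is a rational constant plus $\Omega(\delta)$.

*Damage to $S_k$.* Put $\rho_k=K(B_k-\sum_{\rm perc}b_i)>0$. By (2.10), committed ballast contributes $B_k-B'$ to $B$ and $((1-L)B_k-H')\ln2$ to $H$. Also $\mu_k=2^{1-L}e^{-K}$. For a lean strategy, the sums of Lemma 2 over $S_k$ are therefore

$$W=17M+\omega+\Delta W,\qquad B=B_k+\Delta B,\qquad H-\rho_k=B_k\ln\mu_k+\Delta H.\tag{2.12}$$

For any other feasible strategy, (2.11) shows that the extra ballast changes $B$ and $H$ by $O(\nu M^{5/2})$, whereas $B_k\ge5M^4$. In every case, then, $B=(1+o(1))B_k$ and $\mu=(1+o(1))\mu_k$. Every ratio $z_i/b_i$ in $S_k$ is at least $2^{-L}>\mu$, so Lemma 2 applies. The greatest damage to $S_k$ with $\rho_k$ left to spend is

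$$D_k=W-\mu B=17M-\kappa+o(1).$$

For lean strategies, (2.12) gives exactly $D_k=17M-\kappa+E_k(\delta)$.

*The $y$-player's data.* Put $Q=\sum_k\rho_k$ and $R_y=17MQ$. Price every system at $Q$ times its nominal strength, and then lower the price of the first ballast system of test $k$ by $\rho_k$. All prices lie strictly between 0 and $R_y$.

Paying for $S_k$ leaves exactly $\rho_k$. A set with $m(S)\ge17M+8$ is unaffordable. A reply attacking only a set with $m(S)\le17M-8$ does damage at most $17M-7$ by (2.11), and this is less than every $D_k$. By the claim above,

$$P(x)=\sum z_i-\max_kD_k$$

for all feasible $x$, which gives (d).

Finally, moving uncommitted resources from ballast to the reserve strictly increases $\sum z_i$. By (2.3) it increases no $D_k$. This proves (a). ∎

It remains to select the tests. Each excess is nonlinear, but it is constant in the direction $\gamma$. This allows exact linear relations between systems of different classes.

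**Notation.** A *variable* $\xi$ is a pair of working systems of the same class, which is class 0 unless stated otherwise. Its value, also written $\xi$, is the deviation of the first system. The deviation of the second is written $\bar\xi$. The variable is *balanced* if $\bar\xi=-\xi$.

The list of tests always includes the test with $T_k=\emptyset$, whose excess is 0. For each variable it also includes the test consisting of its two systems. With reference to the final list, put

$$E=\max_kE_k\ge0,\qquad \sigma=E+\sum_\xi|\xi+\bar\xi|.$$

Write $X\preceq Y$ if $X\le Y+M^{O(1)}\sigma$ whenever $\|\delta\|_\infty\le M^{-1/2}$. Write $X\simeq Y$ if both $X\preceq Y$ and $Y\preceq X$.

To put $-\xi$ in a test means to use the second system of $\xi$. By (2.7), the excess of a test, recomputed with $-\xi$ in place of each such $\bar\xi$, is at most $\sigma$.

**Lemma 4.** *Let $\ell$ be a short form in variables of any classes. One can add $O(\nu)$ variables and tests, and prescribe for each new variable a linear form in the variables of $\ell$ with coefficients of total absolute value at most 2, so that:*

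*(a) $\ell\preceq0$, and each new variable is $\simeq$ its prescribed form;*

*(b) if $\|\delta\|_\infty\le M^{-1/2}$, $\ell\le0$, all variables are balanced, and the new ones have their prescribed values, then all new tests have nonpositive excess.*

**Proof.** *Relations within one class.* A test with default parameters whose members all have the same class has excess $\phi(\Delta W)$, where $\phi(0)=0$ and $\frac12<\phi'<1$. Thus for a signed sum $\Sigma$ of at most three distinct variables of one class, a single test gives $\Sigma\le2\sigma$. For balanced variables, this test has nonpositive excess whenever $\Sigma\le0$. Two tests impose an equation.

We can therefore add and subtract variables. We can halve $\xi$ by imposing $\xi'=\xi''$ and $\xi'+\xi''=\xi$.

If $\ell$ involves only class 0, scale it by a positive rational so that its coefficients are binary fractions of $O(\nu)$ digits and total absolute value at most 1. Compute it by $O(\nu)$ halvings and additions, and require the result to be nonpositive. The accumulated error, after undoing the scaling, is $M^{O(1)}\sigma$. This proves the lemma in that case.

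*Relations between classes.* Let $X=(X_0,\dots,X_3)$ be variables of classes $0,\dots,3$. Use six tests, containing $X$ or $-X$ at the levels $h=0,1,2$. If the variables are balanced and $X\in\mathbb R\gamma$, all six excesses vanish.

For the converse, let $(\Delta W,\Delta B,\Delta H/\ln2)=\Lambda X$, and put

$$\mu_*=\kappa/B_*,\qquad G_h=\Delta H-\Delta B\ln(2^{-h}\mu_*).$$

Then $|G_h|\le1$ and $G_h=G_0+h\,\Delta B\ln2$. Apply $0\le e^t-1-t\le t^2$, valid for $|t|\le1$, to (2.6) with both signs of $X$. This gives

$$\Big|\frac{\Delta W}{\mu_*}-2^{-h}(\Delta B+G_0)-h2^{-h}\Delta B\ln2\Big|\le\frac{\sigma}{\mu_*}+\frac{|G_h|}{M^4}\qquad(h=0,1,2).$$

The matrix with rows $(1,-2^{-h},-h2^{-h})$ has determinant $1/8$. Let $\Gamma$ be the largest of $|\Delta W|/\mu_*$, $|\Delta B+G_0|$ and $|\Delta B|$. Then $\Gamma=O(\sigma/\mu_*+\Gamma M^{-4})$, and so $\Gamma=O(M^4\sigma)$. Hence $\Lambda X\simeq0$, and $X$ lies within $M^{O(1)}\sigma$ of $\mathbb R\gamma$.

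Now, for each variable $\xi$ of $\ell$ having class $j\ne0$, take $X_j=\xi$ and introduce the other $X_i$ with prescribed forms $\gamma_i\xi/\gamma_j$. Replace $\xi$ in $\ell$ by $-\gamma_jX_0$ and apply the first part. ∎

We shall say that Lemma 4 *imposes* $\ell\le0$. Equations are imposed as two inequalities.

To *load* a test with $(\ell,\ell')$ means to put in it three new variables of classes 0, 1, 2, and to impose that they equal the first three components of $\ell\beta+\ell'\beta'$. At these prescribed values they contribute $(\ell,0,\ell'\ln2)$ to $(\Delta W,\Delta B,\Delta H)$.

**Lemma 5.** *Each of the following can be achieved with $O(\nu)$ new variables and tests.*

*(a) Two variables are obtained that are $\simeq\epsilon$ and $\simeq\epsilon\kappa$.*

*(b) Given these, two variables $\xi,\theta$, and a percentage working system $i$, a variable $\tau$ is obtained with $\delta_i\preceq\tau$. If $\sigma=0$ and $\delta_i=\tau$, then (2.2) holds.*

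*The new variables have prescribed values, constant in (a) and affine in $(\xi,\theta)$ in (b), which they take whenever $\sigma=0$. Conversely, suppose that all variables are balanced and the new ones have their prescribed values. In (b) suppose also that $\delta_i=\tau$, that (2.2) holds, and that $|\xi|,|\theta|\le M^{-7}$. Then the new variables are $O(M^{-2})$ and the new tests have nonpositive excess.*

**Proof.** The asserted relations $\preceq$ are between quantities bounded by 1. They are trivial when $\sigma\ge M^{-C}$ for a fixed $C$. Taking $C$ large, we may therefore assume that every loaded variable is within $1/M$ of its prescribed form. By (2.7), the excess of a loaded test, evaluated at the prescribed forms, is then $\preceq0$.

(a) A test loaded with $(\ell,0)$ has excess $\omega+\ell-\lambda\kappa$ at the prescribed forms. Take new variables $\xi',\xi''$ and the four tests

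$$(\ell,\omega,\lambda)=(\pm\xi',\mp\epsilon,0),\qquad(\pm\xi'',0,\pm\epsilon).$$

They give $\xi'\simeq\epsilon$ and $\xi''\simeq\epsilon\kappa$, and their excesses vanish at equality. From now on, imposed relations may contain the constants 1 and $\kappa$.

(b) Write $b=b_i$, $m=m_i$ and $z=m+\delta_i$. Introduce $\tau$ and impose

$$m+\tau=\frac{b}{12M}(\kappa+\xi).\tag{2.13}$$

Load a first test with $(\xi,B_*\theta)$. Its excess at the prescribed forms is $\xi-\kappa(2^\theta-1)$. With $z^\circ=be^{-K}2^\theta$, it follows that

$$m+\tau\preceq z^\circ.\tag{2.14}$$

Our assumption on the loaded variables gives $B_*\theta=O(1)$. By (2.5), $z^\circ=m+o(1)$.

Let a second test contain system $i$ and be loaded with $(-\tau,-b\theta)$. At the prescribed forms it has $\Delta W=z-m-\tau$, $\Delta B=0$ and $\Delta H=b\ln(z/z^\circ)$. Its excess is $\psi(z)-m-\tau$, where

$$\psi(z)=z-\kappa\big[(z/z^\circ)^{b/B_*}-1\big].$$

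Thus

$$\psi(z)\preceq m+\tau.\tag{2.15}$$

We have $\psi(z^\circ)=z^\circ$, and $\frac12<\psi'<1$ between $z$ and $z^\circ$. If $z\le z^\circ$, then $z\le\psi(z)$. If $z>z^\circ$, then $z\le2\psi(z)-z^\circ$. In either case (2.14) and (2.15) give $z\preceq m+\tau$, that is, $\delta_i\preceq\tau$.

Suppose that $\sigma=0$ and $z=m+\tau$. Then (2.15) gives $\psi(z)\le z$, so $z\ge z^\circ$, while (2.14) gives $z\le z^\circ$. By (2.13), the equality $z=z^\circ$ is (2.2).

Conversely, under the stated suppositions $z=m+\tau=z^\circ$, so both excesses vanish. By (2.5) and (2.13), $\tau=O(M^{-2})$. Also $B_*\theta$ and $b\theta$ are $O(M^{-3})$. Lemma 4 covers the remaining variables and tests. ∎

The first test in (b) bounds the exponential from one side. The second allows the percentage system to reach strength $m+\tau$ only when that bound is tight. A small reward for this strength will therefore enforce the equation.

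**Theorem 6.** *From a description of a set $Z$ of the form (1.6), with monomials written out as products, one can construct in polynomial time a rational $\alpha$, a positive integer $K$, and an instance of (1.1)–(1.5) with $q_i=t_i=0$, $s_i>0$ and $0<r_i<R_y$, such that:*

*(a) $V\le\alpha+e^{-K}$, with equality if and only if $Z\ne\emptyset$.*

*(b) If $Z\ne\emptyset$, there are rational affine functions $\pi_1,\dots,\pi_d$ for which $u\mapsto(\pi_1(u_1),\dots,\pi_d(u_d))$ is a homeomorphism from the set of optimal strategies onto $Z$.*

*(c) Systems $1,\dots,d$ are numerical. If $Z\ne\emptyset$, every optimal strategy has $u_i>s_i$ for all $i\le d$.*

**Proof.** Take the system of Lemma 1. Introduce one percentage working system for each equation (2.2). These systems are numbered first, so their $m_i$ and $b_i$ are known before any test is formed.

Introduce a variable for each unknown, and the two constants by Lemma 5(a). Impose each inequality (2.1). Apply Lemma 5(b) to each equation (2.2), obtaining variables $\tau_i$. The number $n_1$ of variables and the number of tests are $O(\nu^3)$.

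The test on the two systems of a variable gives $\xi+\bar\xi\le2E$. Hence

$$\xi+\bar\xi\le4E-|\xi+\bar\xi|.$$

By Lemma 5, $\sum_{\rm perc}(\delta_i-\tau_i)\le M^{C_1}\sigma$ for an absolute positive integer $C_1$, the sum now being over all percentage systems. Put $\eta=M^{-C_1-1}$ and apply Lemma 3 with

$$\Omega(\delta)=\eta\sum_\xi(\xi+\bar\xi)+\eta^2\sum_{\rm perc}(\delta_i-\tau_i).$$

Since $(4n_1+1)\eta\le1$, every lean strategy satisfies

$$P(x)-\alpha_0-\kappa=\Omega-E\le-\eta\sigma+\eta^2M^{C_1}\sigma\le-\tfrac12\eta\sigma.$$

Thus $V\le\alpha_0+\kappa$.

If a lean strategy attains this bound, then $\sigma=0$ and $\sum(\delta_i-\tau_i)=0$. Each term of this sum is nonpositive, so each is zero. By Lemmas 4 and 5, the variables representing the unknowns solve (2.1) and (2.2), and this solution determines all of $\delta$.

Conversely, take any solution of (2.1) and (2.2). Give all other variables their prescribed values, balance every variable, and put $\delta_i=\tau_i$. Then $\|\delta\|_\infty=O(M^{-2})<1/M$, so $\delta$ defines a lean strategy in which every working system exceeds its commitment. For this strategy $E=\Omega=0$, so it attains the bound.

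The strategies attaining the bound thus correspond one-to-one to the solutions, and hence to the points of $Z$. Renumber the systems so that the first $d$ carry the values of the first $d$ unknowns. The correspondence is then $\zeta_i=(v_iu_i-m_i)/\epsilon$. It is a continuous bijection from a compact set, and hence a homeomorphism.

Finally, divide all $v_i$ by $12M$, keeping the $a_i$ fixed. This divides $F$ by $12M$, preserves the optimal strategies, and turns the bound into $\alpha+e^{-K}$ with $\alpha=\alpha_0/(12M)$. ∎

The next corollary uses two published results. The first is an unconditional theorem of Macintyre and Wilkie [5]: there is a recursively enumerable set of true sentences which, together with the true existential sentences, axiomatizes $T_{\exp}$. The second is that solvability in $[\frac12,2]$ of equations $X=1$, $X+Y=U$ and $XY=1$ is complete for $\exists\mathbb R$, the complexity class of the existential theory of the real field [11].

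**Corollary 7.** *For instances in which both (1.2) and (1.3) are allowed, the following problems are Turing equivalent.*

*(i) Given an instance, a rational $\alpha$ and a positive integer $K$, decide whether $V\ge\alpha+e^{-K}$.*

*(ii) Given an instance, decide whether the $x$-player's optimal strategy is unique.*

*(iii) Decide whether a given sentence belongs to $T_{\exp}$.*

*Moreover, (i) and the complement of (ii) are $\exists\mathbb R$-hard. These statements remain true when restricted to $q_i=t_i=0$.*

**Proof.** Questions (i) and (ii) are first-order sentences about the real exponential field, so both reduce to (iii).

By Theorem 6(a), nonemptiness of $Z$ reduces in polynomial time to (i). It also reduces to the complement of (ii). To see this, add a coordinate $\zeta_0\in[0,1]$ and use the inequalities

$$\zeta_0(1-\zeta_0)\le0,\qquad(1-\zeta_0)\zeta_i\le0,\qquad\zeta_0\Pi_j\ge0.$$

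They define $\{0\}\cup(\{1\}\times Z)$, which is a single point exactly when $Z$ is empty. Theorem 6(b) applies to this set. The $\exists\mathbb R$-hardness now follows from [11] by an affine change of variables.

Suppose that we have an oracle for nonemptiness of the sets (1.6). By introducing unknowns for subterms and inequalities, every existential sentence can be put effectively in the form

$$\exists X\ \ \Pi(X_1,\dots,X_d,e^{X_1},\dots,e^{X_d})=0.$$

For a positive integer $J$, substitute $X_i=J(\zeta_i-\zeta'_i)$ and $e^{X_i}=(e^{\zeta_i})^J/(e^{\zeta'_i})^J$, and clear denominators. The oracle then decides whether there is a zero in $[-J,J]^d$. Running through all sentences and all $J$ enumerates the true existential sentences.

By [5], $T_{\exp}$ is therefore enumerable relative to the oracle. Being complete, it is decidable relative to the oracle. ∎

**Corollary 8.** *Among instances in which both (1.2) and (1.3) are allowed:*

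*(a) every nonempty finite simplicial complex is homeomorphic to some set of optimal strategies;*

*(b) every real number field of finite degree equals $\mathbb Q(u_1)$ for some instance with a unique optimal strategy $u$;*

*(c) some set of optimal strategies is not a finite union of convex sets.*

**Proof.** Apply Theorem 6(b). For (a), impose $\sum\zeta_i=1$, and $\prod_{i\in I}\zeta_i=0$ for every nonface $I$. For (b), isolate a primitive element in $[0,1]$ by its minimal polynomial and a rational interval. For (c), let $Z$ be a circle. The optimal set is then infinite. It contains no segment, because an affine map carries it injectively into a circle. ∎

## III. OBSERVATIONS AND CONCLUSIONS

Theorem 9 of [1] asserts that a solution of the concave-convex problem also solves the game obtained by fixing the systems in which each player invests. This assertion is false.

Take two percentage systems with $v_i=1$, $a_i=a$, $q_i=s_i=t_i=0$ and $r_i=2$, and let $R_x=1$, $R_y=3$. The $y$-player can attack only one system, so

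$$P(x)=\min(x_1,x_2)+e^{-a}\max(x_1,x_2).$$

The only optimal strategy is $u=(\frac12,\frac12)$, and $V=(1+e^{-a})/2$. In each feasible game of [1], however, the $y$-player is confined to $(3,0)$ or to $(0,3)$. The $x$-player's solution of that game is $(1,0)$ or $(0,1)$. Algorithm 11 of [1] therefore secures only $e^{-a}$, an arbitrarily small fraction of $V$.

The proof in [1] infers that a directional derivative of $P$ vanishes at a maximum. This fails at a corner where two replies tie. The construction of Section II is built from such ties.

Parts of the structure described in [1] do survive, and they show the role of the ingredients of Theorem 6.

**Theorem 9.** *(a) If all systems are percentage systems, questions (i) and (ii) of Corollary 7 are decidable, and the optimal strategies form a finite union of convex sets.*

*(b) If all $r_i=0$, some optimal strategy gives more than $\max(s_i,q_i)$ to at most one numerical system.*

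**Proof.** (a) Let $D$ be a common denominator of the $a_i,r_i,t_i$ and $R_y$. Put $Y_i=e^{-y_i/D}>0$ and $\vartheta=e^{1/D^2}$. Then

$$e^{-a_i(y_i-r_i)}=Y_i^{Da_i}\vartheta^{D^2a_ir_i}.$$

The budget equation becomes $\vartheta^{DR_y}\prod Y_i=1$. The condition $y_i\ge r_i$ becomes $\vartheta^{Dr_i}Y_i\le1$, and similarly for $t_i$. Also $e^{-K}=\vartheta^{-KD^2}$.

Both questions are thus sentences about the real field with the single parameter $\vartheta$. Quantifier elimination [4] reduces them to the signs of integer polynomials at $\vartheta$. Since $\vartheta$ is transcendental, a nonzero polynomial does not vanish there, and its sign can be found by approximation.

The hyperplanes $x_i=q_i$ divide the feasible set into finitely many polytopes. On each of them $F$ is affine in $x$, so $P$ is concave and the set where $P\ge V$ is convex.

(b) Take an optimal strategy, and let $I$ be the set of numerical systems receiving more than $\max(s_i,q_i)$. We may assume that $I$ is nonempty. Vary only these coordinates, over the simplex where their sum is fixed and $x_i\ge\max(s_i,q_i)$.

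For $r_i=0$, (1.3) is the perspective of a convex function, and so is jointly convex in $(x_i,y_i)$. Every other term of $F$ is convex in $y$. Minimization over $y$ preserves convexity, so $P$ is convex on the simplex and attains its maximum there at a vertex. ∎

Thus the rule of investing in at most one numerical system is valid when the $y$-player has no development costs. By Theorem 6(c), no bound can replace "one" when such costs are present. By Corollary 8(c), the optimal set of the mixed problem is in general not a union of the solution sets of finitely many concave-convex games.

These results concern exact solution. The value can be approximated to any accuracy by searching a grid, and Corollary 7 does not assert undecidability. Together with [5], it says that an algorithm for question (i) or (ii) exists if and only if the weak Schanuel conjecture is true. The constants in the construction are very large, and no attempt was made to reduce them.

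Two questions are left open. Does Theorem 6 hold without committed resources, which is the setting of [3]? Does the equivalence of (ii) and (iii) hold when every system is numerically vulnerable?
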